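# How small can the blocks be? Empirical likelihood for massive datasets with signed blocks of unequal sizes

Claude

*Autonomous unpublished manuscript*

**Abstract.** Divide-and-conquer empirical likelihood splits $n$ observations into $K$ blocks of size $m$ and treats the block estimates as a new sample. With equal blocks, efficient inference requires $m/\sqrt n\to\infty$. We ask what is possible when the sizes may differ and $m$ only bounds them. For analytic estimators, efficient inference from the block estimates alone is possible if and only if $m/(\log n)^3\to\infty$. Above this threshold, the smallest coverage error compatible with nondegenerate local power is $K\exp\{-\Theta(m^{1/3})\}$. Empirical likelihood attains both limits once a few randomly chosen blocks are shortened and some of these are given a negative sign. The lower bounds cover all randomized and adaptive procedures based on estimates from disjoint blocks.

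*Keywords*: Block size; coverage error; divide-and-conquer; empirical likelihood; lower bound.

*MSC2010 subject classifications*: Primary 62G15; secondary 62G20, 62C20.

## 1 Introduction

When a data set is too large for an estimator to be computed at once, a common remedy is divide-and-conquer (DAC), which runs the estimator on disjoint blocks and combines the results. Ma, Wang and Zhou (2020) applied empirical likelihood (EL; Owen, 1990) to the block estimates and proved a Wilks theorem. Their method treats the estimator as a black box and needs no gradient or variance formula. They take equal blocks for convenience, and they point out a trade-off between the number of blocks $K$ and the block size $m$.

The trade-off is severe. A bias of order $1/m$ survives averaging, so $m$ must be much larger than $\sqrt n$. Zhang, Duchi and Wainwright (2013) removed the leading bias with a subsample. Generalized jackknives remove any fixed number of terms (Schucany, Gray and Owen, 1971; Jiao and Han, 2020), which still leaves $m$ polynomial in $n$. Other methods relax the restriction by using gradients or estimating functions (Huang and Huo, 2015; Jordan, Lee and Yang, 2019; Wang and Xiong, 2025), so they need more than the block estimates.

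Known coverage errors are also polynomial. Batching and the HulC have error $O(n^{-1})$ (He and Lam, 2021; Kuchibhotla, Balakrishnan and Wasserman, 2021), and the HulC reaches $O(n^{-3})$ if it is given an estimator with reduced median bias. Bartlett-corrected EL has error $O(n^{-2})$ (DiCiccio, Hall and Romano, 1991). He, Lam and Yan (2026) obtained higher-order accuracy from few resamples, and bootstrap iteration gives any fixed order (Hall and Martin, 1988).

In this paper, we ask how much of the trade-off comes from making the blocks equal. The answer is nearly all of it. With unequal sizes, the threshold for efficient inference falls from $\sqrt n$ to $(\log n)^3$, and the coverage error falls to $K\exp(-cm^{1/3})$. We prove that neither the power $3$ nor the power $1/3$ can be improved. To our knowledge, both limits are new.

Several ingredients come from earlier work. Extrapolation of high order with controlled variance appears in Hoel and Levine (1964), Lemaire and Pagès (2017) and Krebsbach, Trauzettel and Calzona (2022), and our nodes imitate M. Riesz's interpolation formula. Klartag and Sodin (2012) used signed weights to cancel skewness. Calibration by sign changes follows Hartigan (1969) and Canay, Romano and Shaikh (2017). Lahiri (1993) used added noise in place of Cramér's condition. Polynomial approximation is a familiar source of lower bounds (Cai and Low, 2011; Demanet and Townsend, 2019). The step specific to our method is to cancel the whole odd part of the distribution of a block estimate, with exponential accuracy.

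Section 2 presents the method and its properties. Section 3 gives the lower bounds, and Section 4 verifies the main assumption in examples. Proofs are in the Appendix.

## 2 Methodology

Let $X_1,\dots,X_n$ be independent with common distribution $F$, and let $\theta=\theta(F)\in\mathbb R^p$. Write $\hat\theta(\ell)$ for the estimator computed from $\ell$ observations. We take $n=Km$ and make two assumptions.

**Assumption 1.** There are a constant $C_0\ge1$, a measurable map $\eta$ into a real separable Hilbert space $\mathcal H$, and $d$-linear maps $g_d:\mathcal H^d\to\mathbb R^p$ of norm at most $C_0^d$, such that $\mathbb E\eta(X_1)=0$, $\mathbb E\exp(\|\eta(X_1)\|/C_0)\le2$, and
$$
\hat\theta(\ell)=\theta+\sum_{d\ge1}g_d(\bar\eta_\ell,\dots,\bar\eta_\ell)\quad\text{whenever }\|\bar\eta_\ell\|\le\frac1{2C_0}.
$$
Here $\bar\eta_\ell=\ell^{-1}\sum_{i\le\ell}\eta(X_i)$.

**Assumption 2.** The covariance matrix $\Sigma$ of $g_1(\eta(X_1))$ is nonsingular.

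Assumption 1 says that the estimator is locally an analytic function of a possibly infinite-dimensional mean. Elsewhere it may take arbitrary values. The data may be discrete. Our method uses no knowledge of $\eta$, $g_d$ or $C_0$.

Choose an integer $r\ge1$ with $32r^3<m$. Put $\ell_0=m$, $w_0=1$, and for $1\le j\le r$,
$$
\ell_j=\Big\lceil\frac{32r^3}{(2j-1)^2}\Big\rceil,\qquad
w_j=-\sqrt{\frac{\ell_j}{m}}\prod_{1\le i\le r,\ i\ne j}\frac{1-\ell_i/m}{1-\ell_i/\ell_j}.
$$
Split the data into $K$ blocks of size $m$. Independently of the data, draw independent levels $J_1,\dots,J_K\in\{0,\dots,r\}$ with $\mathbb P(J_k=j)$ proportional to $|w_j|$. Compute $\hat\theta_k$ from the first $n_k=\ell_{J_k}$ observations of block $k$. The signed DAC estimator is
$$
\widetilde\theta_n=\frac{\sum_k\rho_k\hat\theta_k}{\sum_k\rho_k},\qquad \rho_k=(-1)^{J_k}\sqrt{n_k/m}.
$$
Lemma 1 in the Appendix gives
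$$
\mathbb P(J_k\ne0)\le40\sqrt{r^3/m},\qquad 1-80\sqrt{r^3/m}\le\mathbb E\rho_k\le1. \tag{2.1}
$$
So almost every block is left unchanged when $r^3/m\to0$.

**Theorem 1.** *Under Assumptions 1–2, there is $C_*=C_*(C_0,p)$ such that, if $K\to\infty$, $r\ge C_*\log K$ and $\mathbb E\rho_1\to\rho>0$, then*
$$
\sqrt n(\widetilde\theta_n-\theta)\xrightarrow{d}N(0,\Sigma/\rho^2).
$$

We use EL to avoid estimating $\Sigma$. Let $0\le\tau\le1$, and let $\zeta_k$ be independent $N(0,I_p)$ vectors. Define
$$
Y_k(\vartheta)=(-1)^{J_k}\sqrt{n_k}\,(\hat\theta_k-\vartheta)+\tau\zeta_k,
$$
$$
\mathcal R(\vartheta)=\max\Big\{\prod_{k=1}^KK\omega_k:\ \omega_k\ge0,\ \sum_k\omega_k=1,\ \sum_k\omega_kY_k(\vartheta)=0\Big\},
$$
with $\mathcal R(\vartheta)=0$ if the constraints cannot be met. Setting $\tau=0$ and all $J_k=0$ gives the ratio of Ma, Wang and Zhou (2020). The noise is needed only in Theorem 3.

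**Theorem 2.** *Under the conditions of Theorem 1, if $\tau\to\tau_0$, then for each $u\in\mathbb R^p$,*
$$
-2\log\mathcal R(\theta+u/\sqrt n)\xrightarrow{d}\chi^2_p\big(\rho^2u^\top(\Sigma+\tau_0^2I_p)^{-1}u\big),
$$
*where the argument is the noncentrality parameter.*

The case $u=0$ is Wilks' theorem. When $\rho=1$ and $\tau_0=0$, the local power equals that of the Wald test based on the full-sample estimator and the true $\Sigma$. This is what we mean by *efficient*.

A different calibration gives much more accurate coverage. Let $L_0(\vartheta)=-2\log\mathcal R(\vartheta)$. For $1\le b\le B$, let $L_b(\vartheta)$ be the same statistic computed from $\epsilon_{bk}Y_k(\vartheta)$, where the $\epsilon_{bk}$ are independent uniform signs. With an independent uniform variable $V$ on $(0,1)$, put
$$
\hat p(\vartheta)=\frac1{B+1}\sum_{b=0}^B\big[I\{L_b>L_0\}+V\,I\{L_b=L_0\}\big],\qquad
\mathcal C=\{\vartheta:\hat p(\vartheta)>\alpha\}.
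$$

**Theorem 3.** *Under Assumption 1, there are $c,C>0$ depending only on $C_0$ and $p$ such that, for all $K,B\ge1$, $32r^3<m$, $0<\tau\le1$ and $0<\alpha<1$,*
$$
\big|\mathbb P(\theta\in\mathcal C)-(1-\alpha)\big|\le CK(\sqrt r/\tau)^p\exp(-c\tau^2r).
$$
*Under the conditions of Theorem 2, if $B\to\infty$, this calibration has the same limiting local power as the $\chi^2_p$ calibration.*

**Remark 1.** Suppose $K\to\infty$ and $m/(\log n)^3\to\infty$. Take
$$
r=\lceil m^{1/6}(\log n)^{1/2}\rceil,\qquad \tau=(r^{-1}\log n)^{1/4},\qquad B\to\infty.
$$
Then $r^3/m\to0$, $\tau\to0$ and $\tau^2r/\log n\to\infty$. The region $\mathcal C$ is therefore efficient, and its coverage error is smaller than every power of $1/n$.

**Remark 2.** The law of $\sqrt\ell(\hat\theta(\ell)-\theta)$ has an expansion in $x=\ell^{-1/2}$, and reversing its sign amounts to replacing $x$ by $-x$. Our design cancels the first $r$ odd powers of $x$. The expansion is accurate to that order when the shortest block has size of order $r$, and stable cancellation needs sizes spread over a factor $r^2$. This explains the cube.

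As for computation, let $t(m)$ be the cost of one fit. The fits cost at most $Kt(m)$, as they do with equal blocks, and the calibration needs no refitting. If $t(m)=m^\gamma$ with $\gamma>1$, the fitting cost of efficient inference falls from more than $n^{(\gamma+1)/2}$ to $n(\log n)^{3(\gamma-1)+o(1)}$.

## 3 Lower bounds

Let $p=1$. A *block rule* successively chooses sizes $n_1,n_2,\ldots\le m$ with total at most $n$. Each choice may depend on a random seed and on the earlier estimates. The rule receives the estimate computed from the next $n_k$ unused observations, and finally reports a set $\mathcal C$. The procedures of Section 2 are block rules, as are batching and the HulC.

Let $\mathcal A$ be the class of distributions and estimators satisfying Assumption 1 with $C_0=4$ and $\Sigma=1$. Define
$$
\mathcal E_n=\sup_{\mathcal A}\big|\mathbb P(\theta\in\mathcal C)-(1-\alpha)\big|.
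$$
Let $\beta_n(u)=\mathbb P(0\notin\mathcal C)$ when the estimator is the sample mean and $F=N(u/\sqrt n,1)$. Write $\Phi$ for the standard normal distribution function.

**Theorem 4.** *Consider block rules with $\mathcal E_n\to0$, and fix $A>0$.*

*(a) If $m\le A(\log n)^3$, then for every $u$,*
$$
\limsup_{n\to\infty}\beta_n(u)\le\Phi\Big(\Phi^{-1}(\alpha)+\frac{343A}{1+343A}\,|u|\Big).
$$

*(b) If all blocks have the same size $m\le A\sqrt n$, then $\beta_n(u)\to\alpha$ for $|u|\le1/A$.*

The Wald test has power at least $\Phi(\Phi^{-1}(\alpha/2)+|u|)$, which exceeds the bound in (a) for large $|u|$. Together with Remark 1, this shows that **an efficient block rule with $\mathcal E_n\to0$ exists if and only if $m/(\log n)^3\to\infty$**. If $m=o((\log n)^3)$, no valid rule has limiting power above $\alpha$ at distance $n^{-1/2}$.

A rule that ignores the data can have exact coverage, so a lower bound on $\mathcal E_n$ needs a condition on power. We require only that the power function has positive curvature at the null.

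**Theorem 5.** *For every $\kappa>0$ there are $c,C>0$ such that, for all $n$ and $m$, every block rule with $\beta_n''(0)\ge\kappa$ satisfies*
$$
\mathcal E_n\ge c\min\{1,\ n\exp(-Cm^{1/3})\}.
$$
*Conversely, take the region $\mathcal C$ of Section 2 with $r=\lfloor m^{1/3}/30\rfloor$, $\tau=1$ and $B=K$. There are $\kappa_0,c',C'>0$, depending only on $\alpha$, such that for $K\ge C'$ and $m\ge C'(\log K)^3$,*
$$
\beta_n''(0)\ge\kappa_0,\qquad \mathcal E_n\le C'K\exp(-c'm^{1/3}).
$$

In particular, with no limit on the block sizes, the best coverage error among rules with $\beta_n''(0)\ge\kappa_0$ is $\exp\{-\Theta(n^{1/3})\}$. The lower bounds use only entire functions of a three-dimensional normal mean.

## 4 Examples

**Example 1.** Let the estimator be $G(\ell^{-1}\sum_i\psi(X_i))$, where $\psi$ is finite-dimensional, $\|\psi(X_1)\|$ has an exponential moment, and $G$ is real analytic near $\mathbb E\psi(X_1)$. The Taylor series of $G$ gives Assumption 1 for large $C_0$. This covers correlation coefficients and least squares for nondegenerate sub-Gaussian data.

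**Example 2.** Let the estimator minimize a convex criterion with gradient $\sum_i\psi(X_i,t)$. Suppose that $\psi(x,\cdot)$ extends holomorphically to a fixed complex polydisc centered at $\theta$, and that its supremum there has an exponential moment. Suppose also that $\Psi(t)=\mathbb E\psi(X_1,t)$ vanishes at $\theta$ and has nonsingular derivative there.

Take $\mathcal H$ to be the functions with real coefficients in the Hardy space $H^2$ of the polydisc, and put $\eta(x)=\psi(x,\cdot)-\Psi$. By the holomorphic implicit function theorem, $\Psi+v$ has a root near $\theta$ that is a bounded holomorphic function of $v$ on a small ball of the complexified space. The root is real for real $v$, by uniqueness. Cauchy's estimates and polarization give the bounds on $g_d$. For small $v=\bar\eta_\ell$ the Hessian at the root is nonsingular, so by convexity the root is the unique minimizer. Hence Assumption 1 holds.

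This covers logistic regression with bounded covariates. On a block where the maximum likelihood estimator does not exist, any value may be reported.

Heavy tails, quantiles and logistic regression with unbounded covariates are not covered by these examples. We have not optimized the constants or run simulations, and we make no claim about moderate sample sizes.

## Appendix

In the proofs of Theorems 1–3, $c$ and $C$ denote positive constants depending only on $C_0$ and $p$. Write $S_\ell=\sqrt\ell\,\bar\eta_\ell$ and $Z_\ell=\sqrt\ell(\hat\theta(\ell)-\theta)$.

We use the inequality of Pinelis and Sakhanenko (1985). If independent centered vectors $\eta_i$ in a separable Hilbert space satisfy $\sum_i\mathbb E\|\eta_i\|^q\le q!\,\sigma^2\Gamma^{q-2}/2$ for all integers $q\ge2$, then $\mathbb P(\|\sum_i\eta_i\|\ge t)\le2\exp\{-t^2/(2\sigma^2+2\Gamma t)\}$. Assumption 1 gives $\mathbb E\|\eta(X_1)\|^q\le2q!\,C_0^q$. Hence, with $C_1=C_1(C_0)\ge1$,
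$$
\mathbb P(\|S_\ell\|\ge t)\le2\exp\Big(\frac{-t^2}{8C_0^2+2C_0t/\sqrt\ell}\Big),\qquad
\mathbb E\|S_\ell\|^q\le(C_1\sqrt q)^q\quad(1\le q\le\ell). \tag{A.1}
$$
The second bound follows by integrating the first. Theorem 1 rests on two lemmas.

**Lemma 1.** *We have $\ell_0>\dots>\ell_r\ge8r$, $\operatorname{sign}w_j=(-1)^j$ and $\sum_{j\ge1}|w_j|\le40\sqrt{r^3/m}$. Moreover, $\sum_{j=0}^rw_jP(\ell_j^{-1/2})=0$ for every odd polynomial $P$ of degree at most $2r-1$.*

*Proof.* Put $H=32r^3$, $\nu_j=2j-1$ and $\ell_j^*=H/\nu_j^2\ge8r$. For distinct $i,j\in\{1,\dots,r\}$,
$$
e_{ij}:=\frac1{|\ell_i^*-\ell_j^*|}=\frac{\nu_i^2\nu_j^2}{2H|i-j|(\nu_i+\nu_j)}\le\frac{\nu_i\nu_j^2}{2H|i-j|}\le\frac18 .
$$
So the rounded sizes are strictly decreasing, and the signs of the $w_j$ follow. The last assertion is Lagrange interpolation of $P(x)/x$, as a polynomial in $x^2$, at $1/\ell_1,\dots,1/\ell_r$.

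Since $\nu_i\le\nu_j+2|i-j|$ and $(1+\log t)/t$ decreases for $t\ge1$,
$$
\sum_{i\ne j}e_{ij}\le\frac{r\nu_j^2}{H}+\frac{\nu_j^3}{H}(1+\log 2r)\le\frac18+\frac14(1+\log\nu_j).
$$
Rounding therefore increases $\sqrt{\ell_j}\prod_{i\ne j}\ell_j/|\ell_j-\ell_i|$ by a factor of at most
$$
(1+1/\ell_j^*)^r\prod_{i\ne j}(1-e_{ij})^{-1}\le\exp\Big(\frac18+2\sum_{i\neq j}e_{ij}\Big)\le e\sqrt{\nu_j}.
$$
The product formula $\cos(\pi t/2)=\prod_{i\ge1}(1-t^2/\nu_i^2)$ gives
$$
\prod_{i\le r,\ i\ne j}|1-\nu_j^2/\nu_i^2|\ \ge\prod_{i\ge1,\ i\ne j}|1-\nu_j^2/\nu_i^2|=\frac{\pi\nu_j}4 .
$$
As $0<1-\ell_i/m<1$, we obtain $|w_j|\le(4e/\pi)\sqrt{H/m}\,\nu_j^{-3/2}$. Finally, $\sum_j\nu_j^{-3/2}\le2$ and $8e\sqrt{32}/\pi<40$. ∎

**Lemma 2.** *For each integer $D\ge1$ and each $\|\xi\|\le c\sqrt D$, there is an odd polynomial $P$ of degree at most $2D-1$ such that*
$$
|\mathbb E\sin(\xi^\top Z_\ell)-P(\ell^{-1/2})|\le3e^{-D}\quad\text{for all }\ell\ge CD.
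$$

*Proof.* Put $x=\ell^{-1/2}$, $S=S_\ell$, $R_0=e^2C_1\sqrt D$ and $R=e^2R_0$. Choose $c$ and $C$ so that $D\le\ell$, $C_0xR\le1/2$ and $2C_0\|\xi\|R\le D$. For complex $z$, define
$$
G(z)=\sum_{d\ge1}z^dx^{d-1}\xi^\top g_d(S,\dots,S),\qquad \sin G(z)=\sum_{d\ge1}A_dz^d .
$$
If $|z|\,\|S\|\le R$, then $|G(z)|\le2C_0\|\xi\|R\le D$. Cauchy's estimate gives, for every value of $S$,
$$
|A_d|\le e^D(\|S\|/R)^d=e^{D-2d}(\|S\|/R_0)^d.
$$
Let $T=\sum_{d\le D}A_d$. If $\|S\|\le R_0$, then $\xi^\top Z_\ell=G(1)$, and so $|\sin(\xi^\top Z_\ell)-T|\le e^{-D}$. If $\|S\|>R_0$, then $|\sin(\xi^\top Z_\ell)-T|\le2e^D(\|S\|/R_0)^D$. By (A.1), $\mathbb E(\|S\|/R_0)^D\le e^{-2D}$. Thus
$$
\mathbb E|\sin(\xi^\top Z_\ell)-T|\le3e^{-D}.
$$

It remains to identify $\mathbb ET$. Each $A_d$ is a finite sum of terms $x^{d-j}\Lambda(S,\dots,S)$. Here $j\le d$ is odd, and $\Lambda$ is a numerical multiple of a product of $j$ of the forms $\xi^\top g_i$. In particular, $\Lambda$ is a bounded $d$-linear form that does not depend on $\ell$.

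Substitute $S=x\sum_i\eta(X_i)$ and group the index tuples by their pattern of coincidences. A pattern in which some index appears only once has expectation zero. Any other pattern has $s\le d/2$ distinct indices and occurs $\ell(\ell-1)\cdots(\ell-s+1)$ times. So the expectation of the term is a linear combination of the powers $x^{2d-j-2i}$, $1\le i\le d/2$, with coefficients free of $\ell$. These exponents are odd and lie between $1$ and $2D-1$. Take $P(x)=\mathbb ET$. ∎

**Proof of Theorem 1.** The vectors $Y_k^0=(-1)^{J_k}\sqrt{n_k}(\hat\theta_k-\theta)$ are independent and identically distributed, and
$$
\mathbb E\sin(\xi^\top Y_1^0)=\frac{\sum_jw_j\,\mathbb E\sin(\xi^\top Z_{\ell_j})}{\sum_j|w_j|}.
$$
Apply Lemma 2 with $D$ the integer part of a small multiple of $r$. By Lemma 1 the polynomial cancels, so
$$
|\mathbb E\sin(\xi^\top Y_1^0)|\le Ce^{-cr}\quad\text{for }\|\xi\|\le c\sqrt r. \tag{A.2}
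$$
If $D=0$, this holds by enlarging $C$. Note that (A.2) uses only Assumption 1.

Let $S^{(k)}$ be the version of $S_{n_k}$ for block $k$, and put $U_k=Y_k^0\,I\{\|S^{(k)}\|\le\sqrt{n_k}/(2C_0)\}$. By (A.1), $\mathbb P(U_k\ne Y_k^0)\le2e^{-cr}$. Whether or not the indicator is one, Assumption 1 gives
$$
\|U_k\|\le2C_0\|S^{(k)}\|,\qquad \|U_k-(-1)^{J_k}g_1(S^{(k)})\|\le2C_0^2\|S^{(k)}\|^2/\sqrt{n_k}.
$$
Since $n_k\ge8r\to\infty$, we have $\mathbb E\|U_1\|^4\le C$ and $\mathbb EU_1U_1^\top\to\Sigma$.

Choose $C_*$ so that $Ke^{-cr}\to0$. Use $|\sin t-t|\le|t|^3/6$ and (A.2), with $\xi$ of length $K^{-1/2}$ parallel to $\mathbb EU_1$. This gives
$$
\sqrt K\,\|\mathbb EU_1\|\le CKe^{-cr}+CK^{-1/2}\to0 .
$$
By Lyapunov's theorem, $K^{-1/2}\sum_kU_k\xrightarrow{d}N(0,\Sigma)$. With probability tending to one, $U_k=Y_k^0$ for all $k$. Finally,
$$
\sqrt n(\widetilde\theta_n-\theta)=\frac{K^{-1/2}\sum_kY_k^0}{K^{-1}\sum_k\rho_k},
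$$
and the denominator tends to $\rho$ in probability because $|\rho_k|\le1$. ∎

**Proof of Theorem 2.** With probability tending to one, for all $k$,
$$
Y_k(\theta+u/\sqrt n)=y_k:=U_k+\tau\zeta_k-\rho_ku/\sqrt K .
$$
Put $\Sigma_0=\Sigma+\tau_0^2I_p$. The moment bounds above give
$$
\sqrt K\,\bar y\xrightarrow{d}N(-\rho u,\Sigma_0),\qquad \frac1K\sum_ky_ky_k^\top\xrightarrow{p}\Sigma_0,\qquad \max_k\|y_k\|=O_p(K^{1/4}).
$$
Hence, uniformly for $t$ in bounded sets,
$$
2\sum_k\log(1+t^\top y_k/\sqrt K)=2\sqrt K\,t^\top\bar y-t^\top\Sigma_0t+o_p(1).
$$
The left side is concave in $t$. With probability tending to one it therefore has an interior maximizer, which is $O_p(1)$. By Lagrange duality its maximum is $-2\log\mathcal R$. Thus
$$
-2\log\mathcal R(\theta+u/\sqrt n)=K\bar y^\top\Sigma_0^{-1}\bar y+o_p(1), \tag{A.3}
$$
and the theorem follows. ∎

**Proof of Theorem 3.** Let $f$ be the density of $Y_1(\theta)=Y_1^0+\tau\zeta_1$. Use Fourier inversion, split the integral at $\|\xi\|=c\sqrt r$, and apply (A.2):
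$$
\sup_y|f(y)-f(-y)|\le C\int|\mathbb E\sin(\xi^\top Y_1^0)|\,e^{-\tau^2\|\xi\|^2/2}\,d\xi\le C\tau^{-p}e^{-c\tau^2r}.
$$
If $\|S^{(1)}\|\le\sqrt r/(2C_0)$, then $\|Y_1^0\|\le\sqrt r$. So (A.1) gives $\mathbb P(\|Y_1(\theta)\|>2\sqrt r)\le Ce^{-cr}$, and therefore
$$
\int|f(y)-f(-y)|\,dy\le C(\sqrt r/\tau)^pe^{-c\tau^2r}.
$$
Up to $K$ times this amount in total variation, the $Y_k(\theta)$ are a sample from the symmetric density $\{f(y)+f(-y)\}/2$. For such a sample, $L_0,\dots,L_B$ are exchangeable, so $\hat p$ is exactly uniform. This proves the bound.

For the power, note that sign changes preserve $\sum_ky_ky_k^\top$ and $\max_k\|y_k\|$. The sums $K^{-1/2}\sum_k\epsilon_{bk}y_k$, $b=1,2$, are centered and uncorrelated, so they converge jointly to independent $N(0,\Sigma_0)$ vectors. As in (A.3), $(L_1,L_2)$ converges to a pair of independent $\chi_p^2$ variables. By Chebyshev's inequality, the empirical distribution function of $L_1,\dots,L_B$ converges in probability to the $\chi^2_p$ distribution function $F_p$. The convergence is uniform because $F_p$ is continuous. Hence $\hat p=1-F_p(L_0)+o_p(1)$. ∎

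Two further lemmas are needed for the lower bounds. Let the observations be $(X,X',X'')\sim N(0,I_3)$. In *model $f$*, the estimate on a block of size $\ell$ is
$$
\bar X+f(\ell,\bar X',\bar X'').
$$
Fix a block rule and write $\Pi(f)=\mathbb P(0\notin\mathcal C)$. Constant functions give $\beta_n(u)=\Pi(u/\sqrt n)$. Put $\bar f(\ell)=\mathbb Ef(\ell,\bar X',\bar X'')$, and let $\|f\|_\infty$ be the supremum over $\ell\le m$ and the other arguments.

Call $h(x)=\sum_{d\ge2}h_dx^d$ *admissible* if it is entire and all $|h_d|\le1$. Then, for $s',s''\in\{-1,0,1\}$, the model $f=s'h(x')+s''h(x'')$ belongs to $\mathcal A$ with $\theta=0$. Indeed, take $\eta=(X,X',X'')$. The forms $g_d$ have norm at most $2$, and $\mathbb Ee^{\|\eta\|/4}\le\mathbb Ee^{(1+\|\eta\|^2)/8}<2$. For all these models,
$$
|\Pi(f)-\alpha|\le\mathcal E_n. \tag{A.4}
$$

**Lemma 3.** *Let $r\ge1$ be an integer and $|\Delta|\le e^{-3r}$. There is an admissible $h$ with $\|h\|_\infty\le2\cdot3^r|\Delta|$ such that $b(\ell)=\mathbb Eh(\bar X'_\ell)$ satisfies*
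$$
|b(\ell)-\Delta|\le\frac{|\Delta|}{1+r^3/m}\quad\text{for }1\le\ell\le m .
$$

*Proof.* Let $T_r$ be the Chebyshev polynomial, put $v=1+r/m$, and write $T_r(vz)/T_r(v)=\sum_{i=0}^r\gamma_iz^i$. Then $\sum_i\gamma_i=1$. The absolute values of the coefficients of $T_r$ sum to at most $3^r$, and $T_r(v)\ge v^r$. So $\sum_i|\gamma_i|\le3^r$. Define
$$
h(x)=\Delta\sum_{i=0}^r\gamma_i\{1-\cos(\sqrt{2ir}\,x)\}.
$$
The bound on $\|h\|_\infty$ is immediate, and $|h_d|\le|\Delta|3^r(\sqrt2r)^d/d!\le|\Delta|3^re^{\sqrt2r}\le1$. Since $\mathbb E\cos(t\bar X'_\ell)=e^{-t^2/(2\ell)}$,
$$
b(\ell)=\Delta\{1-T_r(ve^{-r/\ell})/T_r(v)\}.
$$
For $\ell\le m$ we have $0<ve^{-r/\ell}\le1$, so $|T_r(ve^{-r/\ell})|\le1$. Convexity on $[1,\infty)$ and $T_r'(1)=r^2$ give $T_r(v)\ge1+r^3/m$. ∎

**Lemma 4.** *Let $f$ and $g$ be bounded.*

*(i) If the rule uses at most $N$ blocks, then $|\Pi(f)-\Pi(\bar f)|\le4\sqrt N\,m\|f\|_\infty^2$.*

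*(ii) If $f$ and $g$ depend only on $\ell$, then $\Pi(g)\le\Phi\{\Phi^{-1}(\Pi(f))+\sqrt n\|f-g\|_\infty\}$.*

*(iii) There is a symmetric bilinear form $Q$ with $|Q(f,g)|\le2n\|f\|_\infty\|g\|_\infty$ such that, for an absolute constant $C$,*
$$
|\Pi(f)+\Pi(-f)-2\Pi(0)-Q(f,f)|\le Cn^2\|f\|_\infty^4\quad\text{if }\sqrt n\|f\|_\infty\le1 .
$$
*If $f$ does not depend on $x''$ and $g$ does not depend on $x'$, then $Q(f,g)=Q(\bar f,\bar g)$.*

*Proof.* Put $y_k=\sqrt{n_k}\,\hat\theta_k$.

(i) Let $\omega=2\sqrt m\|f\|_\infty$. The claim is trivial if $\omega>1$, so assume $\omega\le1$. Given the past, $y_k-\sqrt{n_k}\bar f(n_k)$ is standard normal in model $\bar f$. In model $f$ it is a standard normal plus an independent centered variable $a$ with $|a|\le\omega$. The $\chi^2$ divergence of the second law from the first is $\mathbb Ee^{aa'}-1\le\omega^4$, where $a'$ is an independent copy of $a$. By the chain rule, the total Kullback–Leibler divergence is at most $N\omega^4$. Pinsker's inequality gives the claim.

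(ii) Let $\delta=\sqrt n\|f-g\|_\infty$. The conditional means of $y_k$ in the two models differ by predictable amounts $d_k$ with $\sum_kd_k^2\le\delta^2$. Append one more normal observation whose mean difference makes this sum exactly $\delta^2$. The log likelihood ratio is then $M-\delta^2/2$. In model $f$, the exponential martingale gives $\mathbb Ee^{tM}=e^{t^2\delta^2/2}$ for all $t$, so $M\sim N(0,\delta^2)$. Apply the Neyman–Pearson lemma.

(iii) Let $a_k(f)$ be $\sqrt{n_k}$ times the value of $f$ on block $k$. Conditionally on the seed and on all $X_i'$ and $X_i''$, these variables are predictable. Put $M_f=\sum_ka_k(f)y_k$ and $V_{fg}=\sum_ka_k(f)a_k(g)$. Write $\phi=I\{0\notin\mathcal C\}$, and let $\mathbb E_0$ denote expectation in model $0$. Then $\Pi(f)=\mathbb E_0[\phi\exp(M_f-V_{ff}/2)]$. Define
$$
Q(f,g)=\mathbb E_0[\phi\,(M_fM_g-V_{fg})].
$$
With $\delta=\sqrt n\|f\|_\infty$, we have $V_{ff}\le\delta^2$, $\mathbb E_0M_f^2\le\delta^2$ and $\mathbb E_0e^{tM_f}\le e^{t^2\delta^2/2}$. The bound on $Q$ follows from the Cauchy–Schwarz inequality. For $\delta\le1$, the expansion follows by taking expectations in
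$$
|2e^{-V_{ff}/2}\cosh M_f-2-(M_f^2-V_{ff})|\le C(M_f^4+V_{ff}^2)\cosh M_f .
$$
In model $0$, the sequences $(X_i')$ and $(X_i'')$ are independent of each other and of everything the rule sees. Integrating them out proves the last assertion. ∎

**Proof of Theorem 4.** Put $\Delta=u/\sqrt n$.

(a) Take $r=\lfloor(\log n)/7\rfloor$. For large $n$ we have $|\Delta|\le e^{-3r}$, so Lemma 3 supplies $h$ and $b$. We write $h$ also for the model $h(x')$. Since $9^r\le n^{1/3}$, Lemma 4(i) with $N=n$ gives
$$
|\Pi(h)-\Pi(b)|\le16\,m\,9^ru^2/\sqrt n\to0 .
$$
By (A.4), $\Pi(b)\to\alpha$. Lemma 4(ii) gives
$$
\beta_n(u)=\Pi(\Delta)\le\Phi\Big(\Phi^{-1}(\Pi(b))+\frac{|u|}{1+r^3/m}\Big).
$$
The claim follows because $\liminf r^3/m\ge1/(343A)$.

(b) Here $K=n/m\to\infty$, and $h(x)=\Delta mx^2$ is admissible. Put $f=\Delta\min(mx'^2,4\log K)$. A union bound over the blocks gives $|\Pi(h)-\Pi(f)|\le2/K$. By Lemma 4(i),
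$$
|\Pi(f)-\Pi(\bar f)|\le64u^2(\log K)^2/\sqrt K\to0.
$$
Since $\bar f(m)=(1-o(1))u/\sqrt n$, Lemma 4(ii), applied in both directions, gives $\Pi(\bar f)-\beta_n(u)\to0$. Now use (A.4). ∎

**Proof of Theorem 5.** In the lower bound, constants depend only on $\kappa$. Applying Lemma 4(iii) to constant functions shows that $Q(1,1)=n\beta_n''(0)$. In particular, $\kappa\le2$.

Take $r=\lceil(12m/\kappa)^{1/3}\rceil$, so that $m\le r^3$ and $r\le Cm^{1/3}$. For $0<\Delta\le e^{-3r}$, take $h$ and $b$ from Lemma 3 and put $\delta=\sqrt n\Delta$. Since $\|b-\Delta\|_\infty\le\kappa\Delta/12$,
$$
Q(b,b)\ge\kappa\delta^2-2\{2(\kappa/12)+(\kappa/12)^2\}\delta^2\ge\kappa\delta^2/2 .
$$

*Case 1: $\sqrt n\ge128\,m\,9^r/\kappa$.* By (A.4) and Lemma 4(i) and (iii), for $\delta\le1/2$,
$$
4\mathcal E_n\ge\Pi(h)+\Pi(-h)-2\Pi(0)\ge Q(b,b)-C\delta^4-\frac{32\,m\,9^r\delta^2}{\sqrt n}\ge\frac{\kappa\delta^2}4-C\delta^4 .
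$$
Choose $\delta=\min(c,\sqrt n\,e^{-3r})$ with $c$ small. This gives the lower bound.

*Case 2: $\sqrt n<128\,m\,9^r/\kappa$.* Then $n\le e^{Cr}$. Put $f_\pm=h(x')\pm h(x'')$. By the last part of Lemma 4(iii), $Q(f_+,f_+)-Q(f_-,f_-)=4Q(b,b)$. So, if $4\cdot3^r\delta\le1$,
$$
4\mathcal E_n\ge\Pi(f_+)+\Pi(-f_+)-\Pi(f_-)-\Pi(-f_-)\ge2\kappa\delta^2-C\,81^r\delta^4 .
$$
Choose $\delta=ce^{-3r}$ with $c$ small. Since $81<e^6$, $\mathcal E_n$ is at least a constant multiple of $e^{-6r}\ge ne^{-(C+6)r}$. This completes the lower bound.

For the converse, the bound on $\mathcal E_n$ is Theorem 3. By (2.1), $\mathbb E\rho_1\ge1/2$. If $C'$ is large, then $r\ge C_*\log K$. Consider any sequence with $K\to\infty$ and $m\ge C'(\log K)^3$, and pass to a subsequence on which $\mathbb E\rho_1\to\rho\ge1/2$. Theorems 2–3 and translation equivariance give
$$
\beta_n(u)\to\mathbb P\big(|N(0,1)+\rho u/\sqrt2|>z\big),\qquad z=\Phi^{-1}(1-\alpha/2).
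$$
By Lemma 4(iii), $|\beta_n(u)+\beta_n(-u)-2\beta_n(0)-\beta_n''(0)u^2|\le Cu^4$ for $|u|\le1$, uniformly in $n$. Letting $n\to\infty$ and then $u\to0$ shows that $\beta_n''(0)\to\rho^2z\Phi'(z)\ge z\Phi'(z)/4$. Hence $\kappa_0=z\Phi'(z)/8$ works for all sufficiently large $K$. ∎
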